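# An Auditing Approach to Learning with Instance-Dependent Label Noise and an Imperfect Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners that face instance-dependent label noise often also have a proxy for the true labels, such as the predictions of an earlier model. For covariance-assisted learning, Zhu, Liu and Liu stated an error bound proportional to the *product* of the proxy's error and the variation of the noise rates. That bound concerns two balanced classes, unlimited data, and an objective containing the true noise rates of every instance. We first show that it also needs an independence assumption, and that replacing the true rates by their proposed estimates can return the proxy unchanged. We then give a learner that attains a product bound without being given any noise rate. It handles any number of classes, arbitrary unknown class priors, and finite samples. Its bias is quadratic in the standard deviation of the noise rates, and its sampling error is of order $1/N$ up to a logarithm. The bound depends on a separation parameter, and we prove that this dependence is unavoidable. We determine the minimax rate up to constants, and in the balanced binary case with unlimited data we determine the minimax error exactly.

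## 1. Introduction

Annotators make more mistakes on some examples than on others. When the chance of a wrong label depends on the feature $X$, the noisy labels may favor the wrong class on part of the feature space, and collecting more of them does not help [3, 4]. A common remedy is to use a second source of supervision, a *proxy* that agrees with the Bayes optimal label with some probability $\tau$. One would like the two imperfect sources together to be much more accurate than either alone.

Zhu, Liu and Liu [1] gave a guarantee of this kind for Covariance-Assisted Learning (CAL), which subtracts two covariance terms from peer loss [2]. Suppose that there are two equally likely classes, and that the noise rates $e_\pm(X)$ have means $e_\pm$ and mean absolute deviations at most $\epsilon_\pm$. Theorem 4 of [1] states that the CAL classifier disagrees with the Bayes optimal label with probability at most

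$$
\frac{4(1-\tau)(\epsilon_++\epsilon_-)}{1-e_+-e_-}. \tag{1}
$$

The objective in that theorem is evaluated with the true functions $e_\pm(\cdot)$ and with population expectations. This paper asks what can be guaranteed from a noisy sample and a proxy alone. We contribute the following.

1. We identify what (1) requires. It is false when the proxy's errors may depend on the noise rates. Under independence it holds with constant $1$ in place of $4$, and the best constant over all learners that know the rates is $1/2$ (Theorem 1 and Corollary 2).

2. We propose *Audit-Assisted Learning (AAL)*, which is given no noise rates, transition matrix or class priors. For $K$ classes and $N$ examples we bound its error under every instance-dependent noise (Theorems 2 and 3). Suppose that the proxy is right with probability at least $\tau\ge 2/3$ at each class and noise level. Then, for every $q\ge1$, the bound is of order
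$$
(1-\tau)\Big(\frac{\epsilon_q}{\sigma}\Big)^q+\frac{d}{N\sigma^2}.
$$
Here $\epsilon_q$ is the $L_q$ deviation of the noise rates, $d$ measures the complexity of the model, and $\sigma$ is a separation parameter defined in Section 2.

3. We determine the minimax rate in all of these parameters (Theorem 4). It is attained by AAL, or by the proxy itself when nothing better is possible.

4. With two balanced classes and unlimited data, we find the minimax error exactly (Theorem 5). Writing $\Delta=1-e_+-e_-$, for small mean absolute deviation $\epsilon$ it equals
$$
\frac{(1-\tau)\,\epsilon}{2\,[\tau\sigma+(1-\tau)(\Delta-\sigma)]}.
$$
In particular, without the noise rates, a product bound is impossible when $\sigma=0$.

### 1.1. Related Works

**Limits of noisy labels alone.** Im and Grigas [3] bound the minimax excess risk in terms of the noise level. Zhu, Zhang, Gangrade and Scott [4] show for $K$ classes that ignoring the noise is nearly minimax optimal, with an irreducible error given by the mass of a low-signal region. Neither work uses a proxy. In our setting every learner without a proxy has worst-case error at least $\epsilon/(2\Delta)$ (Corollary 2), whereas our bias carries the extra factor $1-\tau$. The $1/N$ rate under bounded noise is classical [5].

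**Correcting labels.** Cheng et al. [6] distill Bayes optimal labels under bounded noise, and Yang et al. [7] fit instance-dependent transition matrices to such labels. Zheng et al. [8] and Zhang et al. [9] analyze relabeling by a model that approximates a class posterior. Zhu, Zhang and Ren [10] estimate the noise rates from a clean subsample. We use no clean labels and no pointwise estimate of a posterior.

**Ideas that we borrow.** Comparing examples with a per-class average is the idea of confident learning [11], developed there for class-dependent noise. Label frequencies on a classifier's selected region are used in [12] to estimate transition matrices. Testing a candidate on sets defined by its competitors goes back to Yatracos [13], and our audit resembles those for multicalibration and multiaccuracy [14, 15]. The lower bounds use Assouad's method [16]. Randomized predictions give optimal constants in other noise models as well [17].

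## 2. Preliminaries

The learner receives $N$ independent examples $(x_n,\tilde y_n)$ distributed as $(X,\widetilde Y)$, with labels in $[K]=\{1,\dots,K\}$ and $K\ge2$.

**Bayes optimal labels.** As in [1], the target is $Y^*=f^*(X)$, where $f^*$ is the Bayes optimal classifier of the clean distribution. Every class has positive probability. We assume that $f^*$ belongs to a known class $\mathcal F$. In statements about unlimited data, $\mathcal F$ may contain all classifiers.

**Noise.** Put $\eta_j(x)=\mathbb P(\widetilde Y=j\mid X=x)$ and $T_{ij}=\mathbb P(\widetilde Y=j\mid Y^*=i)$. The *gap* is $\min_{i\ne j}(T_{jj}-T_{ij})$, which equals $1-e_+-e_-$ for two classes. For $x$ with $f^*(x)=i$, define

$$
V(x)=T_{ii}-\eta_i(x),\qquad \bar V(x)=\max_j|\eta_j(x)-T_{ij}|.
$$

Thus $V(x)$ is the noise rate of $x$ minus the average rate of its class. We have $\mathbb E[V\mid Y^*]=0$ and $|V|\le\bar V$, with $|V|=\bar V$ for two classes.

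**Separation.** For $s\ge0$ let

$$
m_s(x)=\max_{j\ne f^*(x)}\big(\eta_j(x)-T_{jj}+s\big)_+,\qquad M_s=\mathbb E[m_s(X)].
$$

The noise is *$\sigma$-separated* if $M_\sigma=0$. This says that an instance outside class $j$ receives label $j$ less often than an *average* member of class $j$, by at least $\sigma$. The noisy label may still be wrong most of the time on some instances. For example, with two classes, $e_\pm=0.1$ and $\sigma=0.2$, individual noise rates may reach $0.7$.

**Proxy.** The proxy is a known classifier $g$, fixed independently of the sample. It need not belong to $\mathcal F$. A randomized proxy is covered by appending its seed to $X$. Write $\hat Y=g(X)$ and $W=\mathbf 1\{\hat Y\ne Y^*\}$. We call the proxy

- *$\tau$-accurate* if $\mathbb P(W=1\mid Y^*)\le1-\tau$ almost surely;
- *$\tau$-decoupled* if $\mathbb P(W=1\mid Y^*,V)\le1-\tau$ almost surely.

The second property holds, for instance, if $W$ has mean $1-\tau$ and is independent of $(Y^*,V)$. It allows the proxy to be wrong on entire regions of the feature space.

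**Other notations.** We write $a_+=\max\{a,0\}$ and read $a/0$ as $\infty$ for $a>0$. The empirical distribution is $\mathbb P_N$. Let $H$ be the logarithm of the largest number of labelings that $\mathcal F$ induces on $2N$ points. Then $H\le\ln|\mathcal F|$, and $H\le d\ln(2NK^2)$ if $\mathcal F$ has Natarajan dimension $d$ [18, Lemma 29.4]. We make the usual measurability assumptions.

**Goal.** We seek a classifier with small $\operatorname{err}(f)=\mathbb P(f(X)\ne Y^*)$, the quantity bounded in (1).

## 3. Insufficiency of Covariance Correction

This section examines CAL, first with the true noise rates (Section 3.1) and then with estimated ones (Section 3.2). The labels are $\pm1$ and equally likely. As in the proof of [1, Theorem 2], we assume that $e_\pm=\mathbb E[e_\pm(X)]$ is also the average noise rate within class $\pm1$. It follows that $\mathbb E|V|\le\epsilon_++\epsilon_-$. Put

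$$
Z_1=1-e_+(X)-e_-(X),\qquad Z_2=e_+(X)-e_-(X),\qquad \Delta=\mathbb E Z_1>0 .
$$

### 3.1. CAL with the True Noise Rates

Let $\widetilde Y'$ be an independent copy of $\widetilde Y$. The objective to which (1) refers is

$$
\begin{aligned}
L_{\rm CAL}(f)={}&\mathbb P(f(X)\ne\widetilde Y)-\mathbb P(f(X)\ne\widetilde Y')\\
&-\operatorname{Cov}(Z_1,\mathbf 1\{f(X)\ne\hat Y\})-\operatorname{Cov}(Z_2,\mathbf 1\{f(X)\ne-1\}).
\end{aligned}
$$

Lemma 1, proved in Appendix A.1, rewrites it as a weighted error.

**Lemma 1 (Effective weights of CAL).** For every $f$,

$$
L_{\rm CAL}(f)-L_{\rm CAL}(f^*)=\mathbb E\big[\mathbf 1\{f(X)\ne Y^*\}\,\big(\Delta+2W(Z_1-\Delta)\big)\big].
$$

The weight is negative exactly where the proxy is wrong and $Z_1<\Delta/2$. The error of CAL therefore depends on how these two events overlap. See Appendix B.1 for the proof of the next theorem.

**Theorem 1 (Performance of CAL).** Let $\mathbb E W=1-\tau$, and let $f$ minimize $L_{\rm CAL}$ over all classifiers.

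(a) For every $\tau\in(15/16,1)$ there is a problem with a $\tau$-accurate proxy on which $\operatorname{err}(f)=1-\tau$, while (1) equals $16(1-\tau)^2<1-\tau$.

(b) If $W$ is independent of $Z_1$, then $\operatorname{err}(f)\le(1-\tau)(\epsilon_++\epsilon_-)/\Delta$.

The argument in [1] bounds the deviation of $Z_1$ on the proxy's errors by $1-\tau$ times its overall deviation. Part (a) shows that this step needs a hypothesis, and part (b) supplies one.

### 3.2. CAL with Estimated Noise Rates

The implementation in [1] replaces the transition probability at $x_n$ by $\mathbf 1\{\hat y_n=i,\tilde y_n=j\}$. With $\hat T_{ij}=\mathbb P(\widetilde Y=j\mid\hat Y=i)$ and the 0-1 loss, it subtracts from peer loss the term

$$
\sum_j\big(\mathbf 1\{\widetilde Y=j\}-\hat T_{\hat Y j}\big)\,\mathbf 1\{f(X)\ne j\}. \tag{2}
$$

**Lemma 2 (Cancellation of the noisy label).** If $\hat Y=g(X)$ and $\widetilde Y$ are positively correlated, then over all classifiers the expectation of peer loss minus (2) is minimized only by $f=g$, up to null sets.

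The proof is in Appendix A.2. Lemma 2 concerns exact minimization and does not contradict the experiments in [1]. It does show that the product in (1) comes from knowing the rates. To improve on the proxy without them, a learner must use the noisy labels to locate the proxy's errors.

## 4. Audit-Assisted Learning (AAL)

Suppose that a classifier $f$ excludes a set from class $j$, although label $j$ is about as frequent on that set as on $\{f=j\}$. Under separation this is evidence against $f$, and it can be checked from noisy labels. AAL stays close to the proxy while avoiding such evidence.

### 4.1. Auditing a Classifier

Fix a distribution $Q$ of $(X,\widetilde Y)$, a margin $s>0$ and an offset $\lambda\ge0$. For each class with $Q(f=j)>0$, define

$$
\theta_j(f)=\frac{Q(\widetilde Y=j,\ f=j)+\lambda}{Q(f=j)} .
$$

A competitor $f'$ challenges $f$ on the sets $S_j(f,f')=\{f'=j,\ f\ne j,\ g\ne j\}$. The *audit* of $f$ is

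$$
A(f)=\sup_{f'\in\mathcal F}\ \sum_{j:\,Q(f=j)>0}\Big(\mathbb E_Q\big[\mathbf 1_{S_j(f,f')}\big(\mathbf 1\{\widetilde Y=j\}-\theta_j(f)+s\big)\big]\Big)_+ . \tag{3}
$$

AAL minimizes, over $f\in\mathcal F$,

$$
J(f)=Q(f\ne g)+\frac4s\,A(f). \tag{4}
$$

Each candidate supplies its own thresholds $\theta_j(f)$. It could try to evade the audit by keeping only the cleanest members of a class, which raises the threshold. But the proxy is right on most of each class, so discarding much of a class is penalized by the first term of (4). Lemma 3 quantifies this tradeoff with no dependence on the class priors. It is proved in Appendix A.3.

**Lemma 3 (Audit inequality).** Let $h\in[0,s/4]$ and $\alpha\in[0,1/2)$, and suppose that $J(f)\le J(f^*)$. With $I_j=S_j(f,f^*)$, define

$$
\begin{aligned}
B_j&=\big(\mathbb E_Q[\mathbf 1_{I_j}(T_{jj}-h-\mathbf 1\{\widetilde Y=j\})]\big)_+,\\
O_j&=\big(\mathbb E_Q[\mathbf 1\{f=j\}(\mathbf 1\{\widetilde Y=j\}-T_{jj}-h)]\big)_++\lambda,\\
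\rho_j&=\big(Q(f^*=j,\ g\ne j)-\alpha\,Q(f^*=j)\big)_+ .
\end{aligned}
$$

Then

$$
(1-2\alpha)\,Q(f\ne f^*)\le\frac4sA(f^*)+\frac{2}{s-2h}\sum_j(B_j+\alpha O_j)+2\sum_j\rho_j .
$$

The term $B_j$ involves only instances on which the proxy is wrong. The term $O_j$, which measures the inflation of a threshold, is multiplied by $\alpha$. Both will therefore carry the factor $1-\tau$.

### 4.2. AAL on the Noisy Distribution

We first take $Q$ to be the law of $(X,\widetilde Y)$ and $\lambda=0$. Define

$$
\Psi_h=\mathbb E[W(V-h)_+]+(1-\tau)\,\mathbb E(-V-h)_+ .
$$

For every proxy $\Psi_h\le\mathbb E(|V|-h)_+$. For a $\tau$-decoupled proxy, conditioning on $V$ gives

$$
\Psi_h\le(1-\tau)\,\mathbb E(|V|-h)_+ . \tag{5}
$$

The next two results are proved in Appendices B.2 and C.1.

**Theorem 2 (Performance of AAL).** Let the proxy be $\tau$-accurate with $\tau>1/2$. For any $K$, any class priors and any noise, every $f$ with $J(f)\le J(f^*)$ satisfies

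$$
\operatorname{err}(f)\le\frac1{2\tau-1}\left(\frac{2\Psi_h}{s-2h}+\frac{6M_s}{s}\right)\qquad\text{for all }h\in[0,s/4].
$$

In particular, this holds for every minimizer of $J$.

**Corollary 1 (Product bound without noise rates).** Suppose also that the proxy is $\tau$-decoupled, the noise is $\sigma$-separated, and $s=\sigma>0$. Then

$$
\operatorname{err}(f)\le\frac{1-\tau}{2\tau-1}\,\min\left\{\frac{2\,\mathbb E|V|}{\sigma},\ \frac{4\,\mathbb E V^2}{\sigma^2}\right\}.
$$

Moreover, $\operatorname{err}(f)=0$ if $|V|\le\sigma/4$ almost surely.

The first bound has the form of (1), with $\sigma$ in place of $\Delta$. It needs neither the noise rates, nor balanced classes, nor $K=2$. The second bound is quadratic in the size of the fluctuations. If separation or decoupling fails, Theorem 2 still applies and measures the cost through $M_s$ and $\Psi_h$.

### 4.3. AAL with Finitely Many Examples

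Algorithm 1 applies (4) to the sample. The offset $\lambda$ keeps the threshold of a rare class from being too low by chance.

> **Algorithm 1: AAL**
>
> **Input:** noisy sample, proxy $g$, class $\mathcal F$, margin $s\in(0,1/2]$, confidence parameter $\delta\in(0,1/5)$.
> 1. Set $Q=\mathbb P_N$ and $\lambda=\ln(K/\delta)/(sN)$.
> 2. Find a minimizer $\hat f\in\mathcal F$ of (4).
>
> **Output:** $\hat f$.

A minimizer exists because the empirical objective takes finitely many values. Our main upper bound is proved in Appendix B.3.

**Theorem 3 (Finite-sample guarantee).** Let the proxy be $\tau$-accurate with $\tau>1/2$. For any $K$, any class priors and any noise, with probability at least $1-5\delta$,

$$
\operatorname{err}(\hat f)\le\frac{48\,(\Psi_{s/8}+M_{2s})}{(2\tau-1)\,s}+\frac{72\,\big(H+K\ln(K/\delta)\big)}{(2\tau-1)^2s^2N}.
$$

For $\sigma$-separated noise, the choice $s=\sigma/2$ makes $M_{2s}$ vanish. For a decoupled proxy, (5) then turns the first term into a product. Neither term involves the smallest class probability or the inverse of $T$.

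## 5. Optimality

### 5.1. The Minimax Rate

Fix $q\ge1$. Let $\mathcal P$ consist of the $K$-class problems with gap at least $\Delta$, $\sigma$-separated noise, $\mathbb E\bar V^q\le\epsilon_q^q$, and a $\tau$-decoupled proxy.

For a class $\mathcal F$, let $R(\mathcal F)$ be the infimum of all $r$ for which some learner has error at most $r$ with probability at least $0.9$, on every problem in $\mathcal P$ with $f^*\in\mathcal F$. The learner sees $N$ examples, the proxy and the parameters of $\mathcal P$, and it may output any classifier. Let $R^*$ be the supremum of $R(\mathcal F)$ over feature spaces and classes with $|\mathcal F|\le2^d$.

**Theorem 4 (Minimax rate).** Let $\tau\in[2/3,1)$, $0<\Delta\le1/2$, $0\le\sigma\le\Delta/2$ and $\epsilon_q>0$, and let $d\ge K\ln K$ be an integer. Up to factors depending only on $q$,

$$
R^*\asymp\min\left\{1-\tau,\ \ \Big(\frac{\epsilon_q}{\Delta}\Big)^q+\frac d{N\Delta^2},\ \ (1-\tau)\Big(\frac{\epsilon_q}{\sigma}\Big)^q+\frac d{N\sigma^2}\right\}.
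$$

If "$\tau$-decoupled" is weakened to "$\tau$-accurate", the same formula holds with the third entry deleted. Both lower bounds already hold for equally likely classes.

The proof is in Appendix B.4. The three entries are attained by the proxy, by AAL with $s=\Delta/4$, and by AAL with $s=\sigma/2$. The range $\sigma\le\Delta/2$ is the one in which two classes can overlap. For $K=2$ and larger $\sigma$, a threshold on $\eta$ identifies $f^*$.

### 5.2. The Exact Error for Two Balanced Classes

We return to the setting of (1). Consider problems with two equally likely classes, gap exactly $\Delta\in(0,1)$, $\sigma$-separated noise, $\mathbb E|V|\le\epsilon$, and a $\tau$-decoupled proxy. The learner sees the law of $(X,\widetilde Y)$, the proxy and these four parameters. It is not given the functions $e_\pm(\cdot)$. Its predictions may be randomized, and its error is averaged over that randomness.

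**Theorem 5 (Exact minimax error).** Let $\tau\in[1/2,1)$ and $0\le\sigma\le\Delta/2$, and put

$$
\Gamma=\tau\sigma+(1-\tau)(\Delta-\sigma).
$$

If $\epsilon\le\min\{\Gamma,(1-\Delta)/2\}$, the smallest achievable worst-case error is exactly

$$
\frac{(1-\tau)\,\epsilon}{2\Gamma}.
$$

See Appendix B.5 for the proof. At $\sigma=0$ the value is $\epsilon/(2\Delta)$, which does not depend on $\tau$. At $\sigma=\Delta/2$ it is $(1-\tau)\epsilon/\Delta$. The dependence on separation in Section 4 is therefore a property of the problem. The same construction gives two further comparisons, proved in Appendix C.2.

**Corollary 2 (Value of the proxy and of the rates).**

(a) Under the hypotheses of Theorem 5, every learner that ignores the proxy has worst-case error at least $\epsilon/(2\Delta)$.

(b) Under the hypotheses of Theorem 1(b), a learner that knows $e_\pm(\cdot)$, the proxy and the noisy distribution can achieve error at most $(1-\tau)(\epsilon_++\epsilon_-)/(2\Delta)$. No learner can lower the constant $1/2$.

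## 6. Conclusions

The product guarantee proposed for CAL can be achieved without the noise rates, for any number of classes and any priors, from a finite sample. The resulting rate is minimax optimal, and it loses its product form if either separation or decoupling is dropped. Our results are statistical. Like the theorems of [1], they assume exact minimization of a 0-1 objective, and we make no claim about running time or empirical performance. Two natural next steps are a differentiable version of the audit and the optimal finite-sample dependence on $2\tau-1$.

## References

[1] Z. Zhu, T. Liu, Y. Liu. A second-order approach to learning with instance-dependent label noise. *CVPR*, 2021.

[2] Y. Liu, H. Guo. Peer loss functions: Learning from noisy labels without knowing noise rates. *ICML*, 2020.

[3] H. Im, P. Grigas. Binary classification with instance and label dependent label noise. arXiv:2306.03402, 2023.

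[4] Y. Zhu, J. Zhang, A. Gangrade, C. Scott. Label noise: Ignorance is bliss. *NeurIPS*, 2024.

[5] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

[6] J. Cheng, T. Liu, K. Ramamohanarao, D. Tao. Learning with bounded instance- and label-dependent label noise. *ICML*, 2020.

[7] S. Yang et al. Estimating instance-dependent Bayes-label transition matrix using a deep neural network. *ICML*, 2022.

[8] S. Zheng et al. Error-bounded correction of noisy labels. *ICML*, 2020.

[9] Y. Zhang, S. Zheng, P. Wu, M. Goswami, C. Chen. Learning with feature-dependent label noise: A progressive approach. *ICLR*, 2021.

[10] G. Zhu, S. Zhang, M. Ren. Model-agnostic information transfer and fusion for classification with label noise. arXiv:2604.25845, 2026.

[11] C. Northcutt, L. Jiang, I. Chuang. Confident learning: Estimating uncertainty in dataset labels. *JAIR*, 2021.

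[12] X. de Juan, S. Mazuelas, Y. Zhu, C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.

[13] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

[14] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[15] M. Kim, A. Ghorbani, J. Zou. Multiaccuracy: Black-box post-processing for fairness in classification. *AIES*, 2019.

[16] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.

[17] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[18] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[19] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

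# Appendix

Throughout, $\beta=1-\tau$ and $\gamma=2\tau-1$.

## A. Proof for Lemmas

### A.1. Proof for Lemma 1

Checking the two values of $Y^*$ gives

$$
\mathbb P(f(X)\ne\widetilde Y\mid X)=Z_1\mathbf 1\{f\ne Y^*\}+Z_2\mathbf 1\{f\ne-1\}+e_-(X).
$$

Since the classes are equally likely, $\mathbb P(\widetilde Y=-1)-\mathbb P(\widetilde Y=+1)=e_+-e_-=\mathbb EZ_2$. Hence $\mathbb P(f\ne\widetilde Y')$ equals $\mathbb EZ_2\cdot\mathbb P(f\ne-1)$ plus a constant. All terms of $L_{\rm CAL}$ involving $Z_2$ therefore cancel. Up to a constant independent of $f$,

$$
L_{\rm CAL}(f)=\Delta\operatorname{err}(f)+\mathbb E\big[(Z_1-\Delta)(\mathbf 1\{f\ne Y^*\}-\mathbf 1\{f\ne\hat Y\})\big].
$$

The difference of indicators is $W(2\cdot\mathbf 1\{f\ne Y^*\}-1)$. Subtracting the value at $f^*$ proves the lemma. ∎

### A.2. Proof for Lemma 2

We have $\sum_j\mathbf 1\{\widetilde Y=j\}\mathbf 1\{f\ne j\}=\mathbf 1\{f\ne\widetilde Y\}$, so (2) cancels the first term of peer loss. With $c_{ij}=\hat T_{ij}-\mathbb P(\widetilde Y=j)$, the remaining expectation is

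$$
\mathbb E\sum_jc_{g(X),j}\mathbf 1\{f(X)\ne j\}=-\mathbb E\,c_{g(X),f(X)},
$$

because $\sum_jc_{ij}=0$. Positive correlation means that $c_{ii}>0>c_{i,-i}$ for both $i$. The unique pointwise minimizer is $f(x)=g(x)$. ∎

### A.3. Proof for Lemma 3

Put $r_j=Q(f^*=j,\ f\ne j)$ and $r=\sum_jr_j=Q(f\ne f^*)$. Define

$$
y_j=\big(Q(I_j)-\alpha r_j-\rho_j\big)_+ .
$$

Since $I_j\subseteq\{f^*=j,\ g\ne j\}$,

$$
Q(I_j)\le\alpha Q(f^*=j)+\rho_j\le\alpha Q(f=j)+\alpha r_j+\rho_j .
$$

Therefore

$$
0\le y_j\le Q(I_j),\qquad y_j\le\alpha\,Q(f=j). \tag{6}
$$

Let $A_j$ be the $j$-th summand of (3) for the competitor $f'=f^*$, with $A_j=0$ if $Q(f=j)=0$. As $f^*\in\mathcal F$, we have $\sum_jA_j\le A(f)$. We claim that

$$
(s-2h)\,y_j\le A_j+B_j+\alpha O_j . \tag{7}
$$

If $Q(f=j)=0$, then $y_j=0$ by (6), and (7) holds. Otherwise put $o_j=O_j/Q(f=j)$. The definition of $O_j$ gives $\theta_j(f)\le T_{jj}+h+o_j$. Thus

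$$
\begin{aligned}
A_j&\ge\mathbb E_Q\big[\mathbf 1_{I_j}(\mathbf 1\{\widetilde Y=j\}-T_{jj}+h)\big]+(s-2h-o_j)Q(I_j)\\
&\ge-B_j+(s-2h-o_j)Q(I_j).
\end{aligned}
$$

Using $A_j+B_j\ge0$ and then both parts of (6),

$$
A_j+B_j\ge(s-2h-o_j)_+Q(I_j)\ge(s-2h-o_j)y_j\ge(s-2h)y_j-\alpha O_j .
$$

This proves (7). Summing over $j$ gives

$$
Q(f\ne f^*,\ g\ne f^*)=\sum_jQ(I_j)\le\alpha r+\sum_j\rho_j+\frac{A(f)+\sum_j(B_j+\alpha O_j)}{s-2h}. \tag{8}
$$

Next, at every point,

$$
\mathbf 1\{f\ne f^*\}\le2\cdot\mathbf 1\{f\ne f^*,\ g\ne f^*\}+\mathbf 1\{f\ne g\}-\mathbf 1\{f^*\ne g\}.
$$

Indeed, both sides are $0$ if $f=f^*$, both are $1$ if $f\ne f^*=g$, and the right side is at least $1$ in the remaining case. Integrate, and apply (8) together with $2/(s-2h)\le4/s$:

$$
(1-2\alpha)r\le\Big[\frac4sA(f)+Q(f\ne g)-Q(f^*\ne g)\Big]+\frac2{s-2h}\sum_j(B_j+\alpha O_j)+2\sum_j\rho_j .
$$

The bracket is at most $\frac4sA(f^*)$ because $J(f)\le J(f^*)$. ∎

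## B. Proof for Theorems

### B.1. Proof for Theorem 1

(a) Let $X=(C,U)$, with $C$ uniform on $\{\pm1\}$ and $U$ independent and uniform on $[0,1]$. Set $g=C$. Set $f^*=-C$ when $U\le\beta$, and $f^*=C$ otherwise. Let $e_+(X)=e_-(X)=\frac12\mathbf 1\{U\le2\beta\}$.

Then $Y^*$ is uniform and independent of $U$, so the proxy is $\tau$-accurate and the assumptions of Section 3 hold. Moreover,

$$
e_\pm=\beta,\qquad\Delta=1-2\beta,\qquad\epsilon_\pm=2\beta(1-2\beta).
$$

Thus (1) equals $16\beta^2$. The weight in Lemma 1 is $-\Delta$ on $\{W=1\}$ and $\Delta$ elsewhere. Every minimizer therefore has error $\beta$, which exceeds $16\beta^2$ when $\beta<1/16$.

(b) Since $L_{\rm CAL}(f)\le L_{\rm CAL}(f^*)$, Lemma 1 and independence give

$$
\Delta\operatorname{err}(f)\le2\,\mathbb E[W(\Delta-Z_1)_+]=\beta\,\mathbb E|Z_1-\Delta|\le\beta(\epsilon_++\epsilon_-).
$$

The equality uses that $Z_1-\Delta$ has mean zero. ∎

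### B.2. Proof for Theorem 2

Apply Lemma 3 with $\alpha=\beta$, so that every $\rho_j$ is zero. In each expectation we may replace $\mathbf 1\{\widetilde Y=j\}$ by $\eta_j(X)$.

- We have $\theta_j(f^*)=T_{jj}$. For each $f'$ the sets $S_j(f^*,f')$ are disjoint, and $f^*\ne j$ on the $j$-th one. Hence $A(f^*)\le M_s$.
- The sets $I_j$ are disjoint subsets of $\{W=1\}$, and $T_{jj}-\eta_j=V$ on $I_j$. Hence $\sum_jB_j\le\mathbb E[W(V-h)_+]$.
- The quantity $\eta_j-T_{jj}-h$ equals $-V-h$ where $f^*=j$, and is at most $m_s$ elsewhere. Hence $\sum_jO_j\le\mathbb E(-V-h)_++M_s$.

Therefore

$$
\gamma\operatorname{err}(f)\le\frac{4M_s}s+\frac{2(\Psi_h+\beta M_s)}{s-2h}.
$$

Finally, $2\beta/(s-2h)\le2/s$. ∎

### B.3. Proof for Theorem 3

Put

$$
b=s/8,\qquad L=\ln(K/\delta),\qquad G=H+KL,\qquad\Lambda=\frac G{sN},
$$

so that $K\lambda\le\Lambda$. Let $\alpha=(1+\gamma/2)\beta$. Then $\alpha\le3\beta/2$ and $1-2\alpha=\gamma(1-\beta)\ge\gamma/2$. Define

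$$
\xi_j=\mathbf 1\{\widetilde Y=j\}-\eta_j(X),\qquad\Phi=W(V-b)_++\beta(-V-b)_++m_{2s}.
$$

We have $0\le\Phi\le3$ and $\mathbb E\Phi=\Psi_{s/8}+M_{2s}$.

We use the following consequence of Hoeffding's lemma. If $\zeta_1,\dots,\zeta_m$ are independent and centered, each taking values in an interval of length $1$, then for $u\ge0$,

$$
\mathbb P\Big(\sum_{n\le m}(\zeta_n-b)>u\Big)\le e^{ms^2/8-sbm-su}=e^{-su}. \tag{9}
$$

**Step 1: five events.** Each of the following fails with probability at most $\delta$.

*(E1)* For every $f\in\mathcal F$,

$$
\sum_j\big(\mathbb P_N[\mathbf 1_{D_j}(\pm\xi_j-b)]\big)_+\le\Lambda
$$

in each of three cases: $D_j=S_j(f^*,f)$ with sign $+$; $D_j=S_j(f,f^*)$ with sign $-$; and $D_j=\{f=j\}$ with sign $+$.

To prove this, condition on the features. The left side is the maximum, over subsets of $[K]$, of the corresponding sum without positive parts. In each case the sets $D_j$ are disjoint, so each example contributes at most one term. Thus (9) applies with $u=N\Lambda$. There are at most $3\cdot2^Ke^H$ distinct sums, so the failure probability is at most

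$$
3\cdot2^K(\delta/K)^K\le3\delta^2\le\delta .
$$

*(E2)* $\theta_j(f^*)\ge T_{jj}-b$ for every $j$ with $\mathbb P_N(f^*=j)>0$.

Condition on the Bayes optimal labels of the sample. Within class $j$, the variables $T_{jj}-\mathbf 1\{\tilde y_n=j\}$ are independent and centered. Apply (9) with $u=N\lambda=L/s$, and take a union bound over $j$.

*(E3)* $\rho_j\le2L/(\gamma N)$ for every $j$.

Under the same conditioning, let class $j$ have $N_j$ examples. The number of proxy errors among them is binomial with success probability at most $\beta$. At $t=\gamma/2$ its moment generating function is at most

$$
\exp(N_j\beta(e^t-1))\le\exp(N_j\beta t(1+t))=\exp(t\alpha N_j).
$$

It therefore exceeds $\alpha N_j+L/t$ with probability at most $e^{-L}=\delta/K$.

*(E4)* $\mathbb P_N\Phi\le2\,\mathbb E\Phi+3L/N$.

This follows from Markov's inequality and $\mathbb Ee^{\Phi/3}\le\exp(2\,\mathbb E\Phi/3)$.

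*(E5)* $\operatorname{err}(f)\le2\,\mathbb P_N(f\ne f^*)+4G/N$ for every $f\in\mathcal F$.

We use the relative deviation inequality of Vapnik and Chervonenkis [19, Theorem 5.1]. Suppose a family of sets has at most $e^H$ traces on any $2N$ points. Then, with probability at least $1-\delta$, every member $D$ satisfies

$$
\mathbb P(D)-\mathbb P_N(D)\le\sqrt{u\,\mathbb P(D)},\qquad u=\frac{4(H+\ln(4/\delta))}N .
$$

Apply this to the sets $\{f\ne f^*\}$, and use $\sqrt{u\,\mathbb P(D)}\le(u+\mathbb P(D))/2$ and $\ln(4/\delta)\le KL$.

**Step 2: the terms of Lemma 3.** Assume that all five events hold. Apply Lemma 3 to $\hat f$ with $Q=\mathbb P_N$ and $h=2b=s/4$.

On $S_j(f^*,f')$, event (E2) gives

$$
\mathbf 1\{\widetilde Y=j\}-\theta_j(f^*)+s\le(\xi_j-b)+(\eta_j-T_{jj}+s+2b)\le(\xi_j-b)+m_{2s}.
$$

By (E1), $A(f^*)\le\mathbb P_Nm_{2s}+\Lambda$.

On $I_j$ we have $W=1$ and $T_{jj}-h-\mathbf 1\{\widetilde Y=j\}=(V-b)+(-\xi_j-b)$. By (E1),

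$$
\sum_jB_j\le\mathbb P_N[W(V-b)_+]+\Lambda .
$$

On $\{\hat f=j\}$ we have $\mathbf 1\{\widetilde Y=j\}-T_{jj}-h=(\eta_j-T_{jj}-b)+(\xi_j-b)$. The first summand is at most $(-V-b)_++m_{2s}$. By (E1) and $K\lambda\le\Lambda$,

$$
\sum_jO_j\le\mathbb P_N[(-V-b)_++m_{2s}]+2\Lambda .
$$

Since $\alpha\le\min\{3\beta/2,1/2\}$, these three bounds give

$$
A(f^*)+\sum_j(B_j+\alpha O_j)\le\tfrac32\,\mathbb P_N\Phi+3\Lambda .
$$

**Step 3: conclusion.** Here $2/(s-2h)=4/s$. Lemma 3, (E3) and (E4) yield

$$
\frac\gamma2\,\mathbb P_N(\hat f\ne f^*)\le\frac{12\,\mathbb E\Phi}s+\frac{18L}{sN}+\frac{12G}{s^2N}+\frac{4G}{\gamma N}\le\frac{12\,\mathbb E\Phi}s+\frac{35\,G}{2\gamma s^2N},
$$

where we used $L\le G/2$, $s\le1/2$ and $\gamma\le1$. By (E5) and $4G/N\le G/(s^2N)$,

$$
\operatorname{err}(\hat f)\le\frac{48\,\mathbb E\Phi}{\gamma s}+\frac{71\,G}{\gamma^2s^2N}. \qquad∎
$$

### B.4. Proof for Theorem 4

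**Upper bound.** The proxy has error at most $\beta$. For the other two entries, apply Theorem 3 with $\delta=1/50$. Then $H+K\ln(K/\delta)=O(d)$ and $\gamma\ge1/3$. We use the inequality $(z-h)_+\le z^q/h^{q-1}$, valid for $z\ge0$ and $h>0$.

Take $s=\Delta/4$. The gap condition gives $m_{\Delta/2}\le(\bar V-\Delta/2)_+$. Hence $\Psi_{s/8}+M_{2s}=O_q(\epsilon_q^q/\Delta^{q-1})$, which gives the second entry. This does not use decoupling.

If $\sigma>0$, take $s=\sigma/2$. Then $M_{2s}=0$, and (5) gives $\Psi_{s/8}=O_q(\beta\epsilon_q^q/\sigma^{q-1})$. This gives the third entry. The learner chooses whichever of the three options has the smallest bound.

**A family of problems.** Group the classes into pairs $\{c,\bar c\}$. Let $X=(C,U)$, with $C$ uniform on $[K]$ and $U$ independent and uniform on $[0,1]$. Set $g(X)=C$. If $K$ is odd, set $Y^*=\widetilde Y=C$ when $C$ is the unpaired class. The paired classes have total probability at least $2/3$.

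Partition $[0,1]$ into finitely many cells. Give each cell a *type* $(w,v)$ such that

$$
w\in\{0,1\},\qquad-\frac{1-\Delta}2\le v\le\Delta-\sigma,\qquad\mathbb E\,v(U)=0. \tag{10}
$$

Different cells may have the same type. For paired $C$, let $Y^*=C$ if $w=0$ and $Y^*=\bar C$ if $w=1$. Let $\widetilde Y=Y^*$ with probability $(1+\Delta)/2-v$, and let $\widetilde Y$ be the partner of $Y^*$ otherwise.

Then $Y^*$ is uniform and independent of $U$. On paired classes,

$$
T_{jj}=\frac{1+\Delta}2,\qquad W=w,\qquad V=v,\qquad\bar V=|v|.
$$

The gap is $\Delta$, and (10) makes the noise $\sigma$-separated. The probability that $\widetilde Y=C$ is

$$
\frac{1+\Delta}2-v_0\ \text{ on type }(0,v_0),\qquad\frac{1-\Delta}2+v_1\ \text{ on type }(1,v_1). \tag{11}
$$

These two probabilities differ by $\kappa=\Delta-v_0-v_1$. Exchanging the types of two sets of equal measure preserves the law of $(w,v)$, so it preserves membership in $\mathcal P$.

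**A testing bound.** Suppose that such a problem lies in $\mathcal P$ and has cells of types $(0,v_0)$ and $(1,v_1)$, with measures $\mu_0,\mu_1>0$ and $v_0,v_1\in[0,\Delta]$. We claim that

$$
R^*\ge\frac m6,\qquad m=\min\Big\{\mu_0,\ \mu_1,\ \frac d{22N\kappa^2}\Big\}. \tag{12}
$$

Choose $d$ disjoint sets of measure $m/d$ in each of the two cells, and match them into $d$ pairs. For $\omega\in\{0,1\}^d$, exchange the types in the $k$-th pair when $\omega_k=1$. Let $\mathcal F$ consist of the resulting $2^d$ Bayes optimal classifiers. All these problems have the same proxy. Let $\mathcal X_k$ be the event that $C$ is paired and $U$ lies in the $k$-th pair. Its probability is between $4m/(3d)$ and $2m/d$.

Let $\omega$ and $\omega'$ differ only in coordinate $k$. The probabilities in (11) lie in $[1/4,3/4]$, so the divergence between the corresponding Bernoulli laws is at most $16\kappa^2/3$ in either direction. The Kullback–Leibler divergence between the two sample laws is therefore at most

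$$
N\cdot\frac{2m}d\cdot\frac{16\kappa^2}3\le\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

The two targets disagree everywhere on $\mathcal X_k$. For any output, its two errors conditional on $\mathcal X_k$ thus sum to at least $1$. Their expectations under the respective sample laws sum to at least $1/2$.

Let $Z\in[0,1]$ be the average over $k$ of the learner's error conditional on $\mathcal X_k$. Averaging over $k$ and $\omega$ shows that $\mathbb EZ\ge1/4$ for some $\omega$. For that $\omega$, $\mathbb P(Z>1/8)\ge1/7>0.1$. Since the error is at least $4mZ/3$, (12) follows.

**Decoupled proxies.** Put

$$
a_0=\tfrac1{12}\min\{1,(\epsilon_q/\Delta)^q\},\qquad a_1=\tfrac1{12}\min\{1,(\epsilon_q/\sigma)^q\}.
$$

Let $v$ have the following law.

| value | $\Delta-\sigma$ | $-(\Delta-\sigma)/2$ | $\sigma$ | $-\sigma/2$ | $0$ |
|---|---|---|---|---|---|
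| measure | $a_0$ | $2a_0$ | $a_1$ | $2a_1$ | the rest, at least $1/2$ |

Split each of these five cells so that $w=1$ on a fraction $\beta$ of it. Then (10) holds because $\sigma\le\Delta/2$ and $\Delta\le1/2$. The proxy is $\tau$-decoupled, and

$$
\mathbb E|v|^q\le2a_0\Delta^q+2a_1\sigma^q\le\epsilon_q^q .
$$

Three applications of (12) give the following bounds, up to absolute constants.

| $(v_0,v_1)$ | $\kappa$ | lower bound on $R^*$ |
|---|---|---|
| $(\Delta-\sigma,\ \sigma)$ | $0$ | $\min\{\beta,\ (\epsilon_q/\Delta)^q,\ \beta(\epsilon_q/\sigma)^q\}$ |
| $(\Delta-\sigma,\ 0)$ | $\sigma$ | $\min\{\beta,\ (\epsilon_q/\Delta)^q,\ d/(N\sigma^2)\}$ |
| $(0,\ 0)$ | $\Delta$ | $\min\{\beta,\ d/(N\Delta^2)\}$ |

For nonnegative numbers,

$$
\min\{\beta,x+x',y+y'\}\le\min\{\beta,x,y\}+\min\{\beta,x,y'\}+\min\{\beta,x'\}.
$$

So the largest of the three bounds is at least one third of the claimed rate.

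**Accurate proxies.** The third row of the table still applies. Put $\mu=\frac14\min\{\beta,(\epsilon_q/\Delta)^q\}$. Give the types $(0,\Delta/2)$, $(1,\Delta/2)$ and $(0,-\Delta/2)$ measures $\mu$, $\mu$ and $2\mu$, and give the rest type $(0,0)$. Then (10) and the moment condition hold, and the proxy is $\tau$-accurate. The argument for (12), with $\kappa=0$, gives $R^*\ge\mu/6$. Together with the third row, this proves the formula with the third entry deleted. ∎

### B.5. Proof for Theorem 5

**Upper bound.** The classes are equally likely, so the learner can compute $T_{jj}=\mathbb P(\widetilde Y=j)+\Delta/2$. At $x$, let $j$ be the class other than $g(x)$ and put $u=T_{jj}-\eta_j(x)$. Predict $j$ with probability

$$
\phi(u)=\min\{1,(1-u/\Gamma)_+\},
$$

and predict $g(x)$ otherwise.

If $W=1$ then $u=V$, and if $W=0$ then $u=\Delta-V$. Separation says that $V\le\Delta-\sigma$. Conditionally on $Y^*$ and $V=v$, the error probability is

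$$
p=\beta'(1-\phi(v))+(1-\beta')\phi(\Delta-v)
$$

for some $\beta'\le\beta$. We show that $p\le\beta v_+/\Gamma$.

If $v\le\Delta-\Gamma$, then $\phi(\Delta-v)=0$ and $1-\phi(v)\le v_+/\Gamma$, which suffices. Otherwise $\sigma\le\Delta-v<\Gamma$, and

$$
p\le1-(1-\beta')\frac{\Delta-v}\Gamma\le1-\frac{\tau(\Delta-v)}\Gamma\le\frac{\beta v}\Gamma .
$$

The last step holds because $\beta v+\tau(\Delta-v)$ is nonincreasing in $v$ and equals $\Gamma$ at $v=\Delta-\sigma$.

Since $\mathbb EV=0$, we have $\mathbb EV_+\le\epsilon/2$. The error is thus at most $\beta\epsilon/(2\Gamma)$.

**Lower bound.** Use the family in Appendix B.4 with $K=2$. It is well defined for every $\Delta\in(0,1)$ under (10). Put $t=\epsilon/(2\Gamma)\le1/2$. Take three cells on which $v$ equals

$$
\Delta-\sigma,\qquad\sigma,\qquad-\frac{\epsilon}{2(1-t)},
$$

with measures $\beta t$, $\tau t$ and $1-t$. Then $\mathbb Ev=0$ and $\mathbb E|v|=\epsilon$. Condition (10) holds because $\epsilon\le(1-\Delta)/2$. Split each cell so that $w=1$ on a fraction $\beta$ of it.

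Form a second problem by two exchanges of types.

- Exchange the cells of types $(0,\Delta-\sigma)$ and $(1,\sigma)$. Each has measure $\tau\beta t$.
- Exchange the cell of type $(1,\Delta-\sigma)$, of measure $\beta^2t$, with an equally large part of the cell of type $(0,\sigma)$. The latter has measure $\tau^2t\ge\beta^2t$.

Both exchanges have $\kappa=0$ in (11). The two problems therefore share the noisy distribution and the proxy, and both satisfy the hypotheses. Their targets differ on a set of probability $2\tau\beta t+2\beta^2t=2\beta t$. Every learner has error at least $\beta t=\beta\epsilon/(2\Gamma)$ on one of them. ∎

## C. Proof for Corollaries

### C.1. Proof for Corollary 1

Here $M_s=0$. Combine Theorem 2 with (5). The choice $h=0$ gives the first bound. The choice $h=\sigma/4$ gives

$$
\operatorname{err}(f)\le\frac{4\beta}{\gamma\sigma}\,\mathbb E(|V|-\sigma/4)_+ .
$$

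This vanishes if $|V|\le\sigma/4$. The second bound follows from $(z-\sigma/4)_+\le z^2/\sigma$. ∎

### C.2. Proof for Corollary 2

(a) Take the two problems of Appendix B.5 with $\tau$ replaced by $1/2$, so that $\Gamma$ is replaced by $\Delta/2$. This is allowed because $\epsilon\le\Gamma\le\Delta/2$. They have the same noisy distribution, and their targets differ with probability $\epsilon/\Delta$. Equip each with its own perfect proxy, which is $\tau$-decoupled. A learner that ignores the proxy behaves identically on both, so its error is at least $\epsilon/(2\Delta)$ on one.

(b) The probability $\mathbb P(\widetilde Y=+1\mid X=x)$ equals $1-e_+(x)$ if $f^*(x)=+1$, and $e_-(x)$ otherwise. These values differ by $Z_1(x)$, so the learner can read off $f^*(x)$ whenever $Z_1(x)\ne0$. Let it follow the proxy elsewhere. By independence and Markov's inequality, its error is

$$
\beta\,\mathbb P(Z_1=0)\le\frac{\beta\,\mathbb E(\Delta-Z_1)_+}\Delta\le\frac{\beta(\epsilon_++\epsilon_-)}{2\Delta}.
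$$

For sharpness, take the two problems of Appendix B.5 with $\sigma=\Delta/2$, and set $e_\pm(X)=(1-\Delta)/2+v(U)$. The exchanges now leave $v$ unchanged, so the two problems also share their noise rate functions. In both, $W$ is independent of $Z_1$ and $\epsilon_+=\epsilon_-=\epsilon$. Every learner has error at least $\beta\epsilon/\Delta=\beta(\epsilon_++\epsilon_-)/(2\Delta)$ on one of them. ∎
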